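\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf Drift estimation for a partially observed mixed fractional\\[0.2em]
Ornstein--Uhlenbeck process: a proof without filtering}\\[1.0em]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Cai \cite{Cai2025} on a partially observed
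Ornstein--Uhlenbeck process driven by mixed fractional Brownian noises. For every Hurst
parameter $H\in(0,1)$, the maximum likelihood estimator of the drift $\vt>0$ is consistent and
asymptotically normal at rate $\sqrt T$, with the Fisher information of the Brownian model.

The proof uses no fundamental martingale, Kalman filter or Riccati equation. It rests on the
fact that, for the integration operator $J$ on the space of Wiener integrands, $J+J^*$ has rank
at most two and trace exactly $T$. The likelihood is maximised over the whole half-line, and
the convergence is uniform on compact sets of parameters.
\end{abstract}

\section{Introduction}

An Ornstein--Uhlenbeck process driven by a fractional noise is not Markov, yet its drift can be
estimated with the same asymptotic accuracy as under Brownian noise. In the works recalled below,
this is shown by transforming the noise into a martingale and studying the resulting linear
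system, whose coefficients depend on time.

For fractional Brownian motion (fBm), the fully observed problem goes back to Kleptsyna and
Le~Breton \cite{KLB2002}. Brouste and Kleptsyna \cite{BK2010} solved the partially observed
problem by Kalman filtering and the Ibragimov--Khasminskii theory \cite{IK1981}. These are also
the usual tools for hidden Ornstein--Uhlenbeck processes with Brownian noise; see
\cite{Kutoyants2004,GG2026}.

For the mixed fBm of Cheridito \cite{Cheridito2001}, the martingale transformation is no longer
explicit. Chigansky and Kleptsyna \cite{CK2019} settled the fully observed case by deriving its
large-time behaviour from the spectral asymptotics of \cite{CK2018}. Cai \cite{Cai2025} combined
their estimates with the method of \cite{BK2010} to treat partial observations. That argument
passes to the limit in a $2\times2$ Riccati equation, represents a Laplace transform by a
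$4\times4$ Riccati equation, and expands the eigenvalues of the associated Hamiltonian system.
The step from the Laplace transform to the estimator is referred to \cite{BK2010}.

Our purpose is to prove Cai's theorem directly from the covariance of the observations. The
model is
\begin{equation}\label{eq:model}
  \begin{cases}
    \dd X_t=-\vt X_t\,\dd t+\dd V_t,\\[0.2em]
    \dd Y_t=\mu X_t\,\dd t+\dd W_t,
  \end{cases}
  \qquad t\in[0,T],\qquad X_0=Y_0=0.
\end{equation}
Here $\mu\ne0$ is known, and $V,W$ are independent copies of $B+B^H$, the sum of a Brownian
motion and an independent fBm with known Hurst parameter $H\in(0,1)$. Only $Y$ is observed. We
write $\bP_\vt$ for its law, $\bP$ for the law of $W$, and
$\ell(\vt)=\log(\dd\bP_\vt/\dd\bP)(Y)$ for the continuous version of the log-likelihood. For an
open interval $\Theta\subseteq(0,\infty)$, the maximum likelihood estimator (MLE) is
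\[
  \hat\vt_T=\arg\max_{\vt\in\Theta}\ell(\vt).
\]
The case considered in \cite{Cai2025} is $\Theta=(0,\infty)$. When there is no unique maximiser,
$\hat\vt_T$ may be any measurably chosen point of the closure of $\Theta$ in $[0,\infty]$. Put
\begin{equation}\label{eq:fisher}
  \cI(\vt)=\frac1{2\vt}-\frac{2\vt}{\alpha(\alpha+\vt)}+\frac{\vt^2}{2\alpha^3},
  \qquad \alpha=\sqrt{\mu^2+\vt^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $H\in(0,1)$ and let $\K\subset\Theta$ be compact. The following statements hold under
$\bP_{\vt_0}$ as $T\to\infty$, uniformly in $\vt_0\in\K$.
\begin{enumerate}
\item[(i)] For all $\varepsilon,p>0$, with probability $1-O(T^{-p})$ the likelihood has a unique
maximiser in $\Theta$ and $|\hat\vt_T-\vt_0|<\varepsilon$.
\item[(ii)] $\sqrt T(\hat\vt_T-\vt_0)$ converges in law to $\mathcal N(0,\cI(\vt_0)^{-1})$.
\item[(iii)] The model is locally asymptotically normal: for every $u\in\R$,
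\[
  \ell(\vt_0+u/\sqrt T)-\ell(\vt_0)=u\Delta_T-\tfrac12u^2\cI(\vt_0)+o_P(1),
  \qquad \Delta_T\Rightarrow\mathcal N(0,\cI(\vt_0)).
\]
\item[(iv)] If $\Theta$ is bounded, all moments converge in \emph{(ii)}.
\end{enumerate}
\end{theorem}

Parts (i)--(iii), with $\Theta=(0,\infty)$, contain the result of \cite{Cai2025}. The restriction
in (iv) cannot be dropped; see Remark~\ref{rem:moments}.

The idea of the proof is as follows. The covariance of $Y$ is a rational expression in the
integration operator $J$ and its adjoint. Since the noise has stationary increments, $J^*=-J$ up
to an operator of rank at most two. We can therefore compute as if all operators commuted, at a
cost of $O(1)$ in each trace. All the traces we need reduce to $\tr(J+J^*)$, and time reversal
shows that this equals $T$. This is why $H$ does not appear in \eqref{eq:fisher}.

Several ingredients are classical. The rank-two property is a form of Sakhnovich's operator
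identity for difference kernels \cite{Sakhnovich1980}, and the use of the Hermitian components
of a Volterra operator to compute traces comes from the theory in \cite{GK1970}. Discarding
terms of small rank is a standard device for Toeplitz matrices \cite{Tyrtyshnikov1996}. The
passage from trace asymptotics to the MLE follows the usual scheme for Gaussian likelihoods, as
in \cite{Dahlhaus1989}. Related Hilbert--Schmidt comparisons between fractional and Brownian
Ornstein--Uhlenbeck models, up to constants depending on $H$, appear in \cite{Lasso2026}. We use
no theorem from these works. The proof needs only the spectral representation of fBm and textbook
facts about traces and sums of independent variables.

Section~\ref{sec:model} expresses the likelihood in terms of $J$, and Section~\ref{sec:trace}
proves the trace formula. Section~\ref{sec:cov} applies it to the covariance and obtains
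\eqref{eq:fisher}. Section~\ref{sec:mle} completes the proof of Theorem~\ref{thm:main}.

\section{Operator representation of the mixed model}\label{sec:model}

Throughout, $T\ge1$ and primes denote derivatives in $\vt$. The operator, Hilbert--Schmidt and
trace norms are $\|A\|$, $\|A\|_2$ and $\|A\|_1$. Unless indicated otherwise, constants may
depend on $H$ and $\mu$ but not on $T$.

\subsection{Mixed fractional Brownian motion and its integrands}

For a real function $f$ on $[0,T]$ put $\hat f(z)=\int_0^Te^{izt}f(t)\,\dd t$. The spectral
representation of fBm (see, e.g., \cite{PT2000}) gives, for step functions $f$,
\begin{equation}\label{eq:norm}
  \E\Big(\int_0^Tf\,\dd V\Big)^2
  =\frac1{2\pi}\int_\R|\hat f(\lambda)|^2w(\lambda)\,\dd\lambda=:\|f\|^2,
  \qquad w(\lambda)=1+c_H|\lambda|^{1-2H},
\end{equation}
with $c_H=\Gamma(2H+1)\sin\pi H$. Let $\cH$ be the completion of the step functions in this
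norm. Since $w\ge1$, it is a subspace of $L^2=L^2[0,T]$ and the inclusion is a contraction. The
integrals $V(f)=\int f\,\dd V$ and $W(f)=\int f\,\dd W$ extend isometrically to $\cH$.
\emph{Adjoints and operator norms are always taken in $\cH$.}

For $a\in\R$ and $f\in L^2$ define
\[
  R_af(s)=\int_s^Te^{-a(t-s)}f(t)\,\dd t,\quad s\in[0,T],\qquad J=R_0.
\]
Fubini's theorem gives $R_a-R_b=(b-a)R_aR_b$. In particular,
\begin{equation}\label{eq:resolvent}
  (I+aJ)^{-1}=I-aR_a,\qquad R_a=J(I+aJ)^{-1}=J-aJR_a.
\end{equation}

\begin{lemma}\label{lem:HS}
For all $a,b\in\R$, the operator $R_a$ is Hilbert--Schmidt on $\cH$, and $\tr(R_aR_b)=0$.
\end{lemma}

\begin{proof}
We have $Jf=\int_0^Tf(t)\one_{[0,t]}\,\dd t$ and
$\int_0^T\|\one_{[0,t]}\|^2\dd t=\int_0^T\E V_t^2\,\dd t<\infty$. Hence $J$ is Hilbert--Schmidt
from $L^2$ into $\cH$. So is $R_a=J(I-aR_a)$, and its restriction to $\cH$ is Hilbert--Schmidt
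too. Moving the inclusion $\cH\to L^2$ cyclically under the trace shows that $R_aR_b$ has the
same trace on $\cH$ as on $L^2$. On $L^2$ this trace is $\iint k_a(s,t)k_b(t,s)\,\dd s\,\dd t=0$,
because the kernels $k_a(s,t)=e^{-a(t-s)}\one_{\{s<t\}}$ are triangular.
\end{proof}

Thus \eqref{eq:resolvent} also holds on $\cH$, and $\vt\mapsto R_\vt$ is smooth in the
Hilbert--Schmidt norm, with $R_\vt'=-R_\vt^2$.

\subsection{Covariance of the observations and the likelihood}

Let $f$ be a step function and $g=(I+\vt J)^{-1}f$. Since $V_t=X_t+\vt\int_0^tX_s\,\dd s$,
\[
  V(R_\vt f)=V(Jg)=\int_0^Tg(t)V_t\,\dd t=\int_0^T(g+\vt Jg)(t)X_t\,\dd t
  =\int_0^Tf(t)X_t\,\dd t.
\]
Therefore $Y(f):=\int f\,\dd Y=W(f)+\mu V(R_\vt f)$. By continuity $Y(f)$ is defined for all
$f\in\cH$, and $\E_\vt Y(f)^2=\langle C_\vt f,f\rangle$, where
\begin{equation}\label{eq:C}
  C_\vt=I+\mu^2R_\vt^*R_\vt .
\end{equation}
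We shall also use the trace class operator
\[
  D_\vt=I-C_\vt^{-1}=\mu^2R_\vt^*R_\vt C_\vt^{-1},\qquad 0\le D_\vt\le I.
\]

For a self-adjoint trace class operator $A$ with eigenvalues $a_k$ and orthonormal eigenbasis
$(e_k)$, put $Q(A)=\sum_ka_kY(e_k)^2$. This is the usual Gaussian quadratic form, and it is
linear in $A$. Under $\bP_{\vt}$ the process $f\mapsto Y(C_{\vt}^{-1/2}f)$ is isonormal, so
\begin{equation}\label{eq:chi}
  Q(A)=\sum_kd_k\xi_k^2,
\end{equation}
where the $\xi_k$ are independent $\mathcal N(0,1)$ variables and the $d_k$ are the eigenvalues
of $C_\vt^{1/2}AC_\vt^{1/2}$. For $p\ge2$, the Marcinkiewicz--Zygmund inequality bounds the $L^p$
norm of $\sum_k d_k(\xi_k^2-1)$ by $c_p(\sum_k d_k^2)^{1/2}$. Hence
\begin{equation}\label{eq:moments}
  \E_\vt Q(A)=\tr(C_\vt A),\qquad
  \|Q(A)-\E_\vt Q(A)\|_{L^p(\bP_\vt)}\le c_p\|C_\vt\|\,\|A\|_2 .
\end{equation}
The same holds under $\bP$ with $I$ in place of $C_\vt$.

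Now let $(e_k)$ be an orthonormal eigenbasis of $C_\vt$, with eigenvalues $\sigma_k^2\ge1$. The
variables $Y(e_k)$ determine $Y$. They are independent and centred Gaussian, with variances $1$
under $\bP$ and $\sigma_k^2$ under $\bP_\vt$. As $\sum_k(\sigma_k^2-1)<\infty$, the two laws are
equivalent, and multiplying the one-dimensional density ratios gives
\begin{equation}\label{eq:loglik}
  \ell(\vt)=\tfrac12Q(D_\vt)-\tfrac12\log\det C_\vt .
\end{equation}
The maps $\vt\mapsto C_\vt-I$ and $\vt\mapsto D_\vt$ are smooth in the trace norm. By
\eqref{eq:moments} and Kolmogorov's continuity criterion, applied to each derivative, $\ell$ has
a smooth version whose derivatives are obtained by differentiating inside $Q$.

\section{The integration operator and the trace formula}\label{sec:trace}

The next lemma contains everything else that we need to know about the noise.

\begin{lemma}\label{lem:J}
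\emph{(a)} The operator $S=J+J^*$ has rank at most two, and $\tr S=T$.

\emph{(b)} There is $\kappa=\kappa(H)$ such that $\|R_a\|\le\kappa/a$ for all $a>0$.
\end{lemma}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{eq:fourier}
  \widehat{R_af}(\lambda)=\frac{\hat f(\lambda)-\hat f(ia)}{a+i\lambda}.
\end{equation}

(a) On the closed hyperplane $\cH_0=\{f\in\cH:\hat f(0)=0\}$, the operator $J$ multiplies the
Fourier transform by the purely imaginary function $1/(i\lambda)$. By \eqref{eq:norm},
$\langle Jf,g\rangle+\langle f,Jg\rangle=0$ for $f,g\in\cH_0$. So $S$ maps $\cH_0$ into the line
$\cH_0^\perp$, and has rank at most two.

The time reversal $Uf(t)=f(T-t)$ preserves $|\hat f|$ on $\R$, so it is an orthogonal involution
of $\cH$. Since $UJUf(s)=\int_0^sf(t)\,\dd t$, the operator $\Pi=J+UJU$ is
$f\mapsto(\int_0^Tf)\one_{[0,T]}$. It has rank one and trace $T$. Taking traces in
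$S+USU=\Pi+\Pi^*$ gives $2\tr S=2T$.

(b) Write $p_a(v)=\frac1{2\pi}\int_\R v(\lambda)(a^2+\lambda^2)^{-1}\dd\lambda$. By Parseval's
identity and the Cauchy--Schwarz inequality,
\[
  |\hat f(ia)|=\Big|\frac1{2\pi}\int_\R\frac{\hat f(\lambda)}{a+i\lambda}\,\dd\lambda\Big|
  \le p_a(1/w)^{1/2}\|f\|.
\]
Hence \eqref{eq:fourier} gives $\|R_a\|\le a^{-1}+(p_a(w)p_a(1/w))^{1/2}$. With
$v=c_H|\lambda|^{1-2H}$ we have $w=1+v$ and $1/w\le\min(1,1/v)$, so
\[
  p_a(w)p_a(1/w)\le p_a(1)^2+p_a(v)p_a(1/v).
\]
The right-hand side is finite because $|1-2H|<1$. The substitution $\lambda\mapsto a\lambda$
shows that it is a constant multiple of $a^{-2}$.
\end{proof}

\begin{proposition}\label{prop:trace}
For all $a,b>0$,
\begin{equation}\label{eq:trace}
  \Big|\tr(R_b^*R_a)-\frac T{a+b}\Big|\le\frac{2(\kappa+\kappa^2)}{ab}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:resolvent}, $R_a+R_b^*=S-aJR_a-b(JR_b)^*$. By Lemmas~\ref{lem:HS}
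and~\ref{lem:J}(a), this operator is of trace class and has trace $T$. Again by
\eqref{eq:resolvent},
\[
  R_a+R_b^*-(a+b)R_b^*R_a=(I+bJ^*)^{-1}S\,(I+aJ)^{-1}.
\]
The right-hand side has rank at most two. The left-hand side has norm at most
$(\kappa+\kappa^2)(a+b)/(ab)$, by Lemma~\ref{lem:J}(b). Take traces and divide by $a+b$.
\end{proof}

We shall apply this formula to the self-adjoint operators
\[
  G_a=\frac{R_a+R_a^*}{2a},\qquad \|G_a\|\le\frac{\kappa}{a^2},\qquad a>0.
\]
Since $\tr(R_aR_b)=0$, we have $\tr(G_aG_b)=\tr(R_b^*R_a)/(2ab)$. Thus, uniformly for $a,b$
bounded away from zero,
\begin{equation}\label{eq:G}
  \|G_a\|_2^2=\frac T{4a^3}+O(1),\qquad \|G_a-G_b\|_2^2=T\rho(a,b)+O(1),
\end{equation}
where
\begin{equation}\label{eq:rho}
  \rho(a,b)=\frac1{4a^3}-\frac1{ab(a+b)}+\frac1{4b^3}
  =\frac{(a-b)^2(a^2+3ab+b^2)}{4a^3b^3(a+b)}.
\end{equation}
Comparison with \eqref{eq:fisher} shows that $\cI(\vt)=2\vt^2\rho(\vt,\alpha)>0$.

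\section{Asymptotics of the covariance and the Fisher information}\label{sec:cov}

\subsection{The covariance up to bounded rank}

The first formula below separates the parameters, and the second identifies the Fisher
information. We write $\alpha_0=\sqrt{\mu^2+\vt_0^2}$.

\begin{proposition}\label{prop:cov}
Uniformly in $\vt,\vt_0\in(0,\infty)$,
\begin{equation}\label{eq:sep}
  \|D_\vt-D_{\vt_0}\|_2^2=\mu^4T\rho(\alpha,\alpha_0)+O(1),\qquad \|D_\vt\|_2^2=O(T).
\end{equation}
Uniformly for $\vt$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:info}
  \tfrac12\tr\big[(C_\vt^{-1}C_\vt')^2\big]=T\cI(\vt)+O(1).
\end{equation}
\end{proposition}

\begin{proof}
Write $A_1\equiv A_2$ if the rank of $A_1-A_2$ is bounded by an absolute constant. This relation
is preserved by sums, products and inverses, whatever the norms of the operators involved. If
$A_1\equiv A_2$ are Hilbert--Schmidt and have operator norms $O(1)$, then $A_1^2-A_2^2$ has
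bounded rank and bounded norm, so
\begin{equation}\label{eq:principle}
  \tr A_1^2=\tr A_2^2+O(1).
\end{equation}

By Lemma~\ref{lem:J}(a), $J^*\equiv-J$, and hence $R_a^*\equiv-J(I-aJ)^{-1}$. Consequently
\[
  R_a^*R_a\equiv G_a\equiv F_a:=-J^2(I-a^2J^2)^{-1}.
\]
The operators $F_a$ commute. Since $\alpha^2=\vt^2+\mu^2$, they satisfy
$F_\vt-F_\alpha=\mu^2F_\alpha F_\vt$, that is, $(I+\mu^2F_\vt)^{-1}=I-\mu^2F_\alpha$. From
\eqref{eq:C} we get
\[
  C_\vt^{-1}\equiv I-\mu^2F_\alpha,\qquad
  C_\vt'=-\mu^2R_\vt^*(R_\vt+R_\vt^*)R_\vt\equiv-2\vt\mu^2F_\vt^2 .
\]
As $(I-\mu^2F_\alpha)F_\vt=F_\alpha$, it follows that
\[
  D_\vt\equiv\mu^2G_\alpha,\qquad
  C_\vt^{-1}C_\vt'\equiv-2\vt\mu^2F_\alpha F_\vt\equiv2\vt(G_\alpha-G_\vt).
\]
For all $\vt>0$ we have $\|D_\vt\|\le1$, $\alpha\ge|\mu|$ and $\|\mu^2G_\alpha\|\le\kappa$. So
\eqref{eq:principle} and \eqref{eq:G} give \eqref{eq:sep}. On compact sets of $\vt$, both
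$C_\vt^{-1}C_\vt'$ and $2\vt(G_\alpha-G_\vt)$ have norm $O(1)$ by Lemma~\ref{lem:J}(b). In the
same way, the left-hand side of \eqref{eq:info} equals $2\vt^2T\rho(\vt,\alpha)+O(1)$.
\end{proof}

\subsection{Bounds on the derivatives}

\begin{lemma}\label{lem:deriv}
\emph{(a)} Uniformly on compact subsets of $(0,\infty)$, the operators $C_\vt-I$, $D_\vt$ and
each of their derivatives have operator norm $O(1)$ and trace norm $O(T)$. Their
Hilbert--Schmidt norm is therefore $O(\sqrt T)$.

\emph{(b)} $\int_0^\infty\|D_\vt'\|_2\,\dd\vt=O(\sqrt T)$.
\end{lemma}

\begin{proof}
We omit the index $\vt$.

(a) Since $R'=-R^2$ and $D'=C^{-1}C'C^{-1}$, each of these operators is a fixed linear
combination of products of $R$, $R^*$ and $C^{-1}$, with at least two factors from $\{R,R^*\}$.
All factors have norm $O(1)$, and $\|R\|_2^2=O(T)$ by \eqref{eq:trace}.

(b) The formula for $C'$ gives $D'=-DRC^{-1}-(DRC^{-1})^*$. We have $\|RC^{-1}\|\le\kappa/\vt$,
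and also $\mu^2\|RC^{-1}\|^2=\|C^{-1}D\|\le1$. Hence, for a constant $c$,
\begin{equation}\label{eq:Dprime}
  \|D_\vt'\|_2\le\frac c{1+\vt}\,\|D_\vt\|_2,\qquad\vt>0.
\end{equation}
For $\vt\le1$ we use $\|D\|_2=O(\sqrt T)$ from \eqref{eq:sep}. For $\vt\ge1$ we use
$\|D\|_2\le\mu^2\|R\|\,\|R\|_2=O(\sqrt T\,\vt^{-3/2})$, which follows from
Lemma~\ref{lem:J}(b) and \eqref{eq:trace}.
\end{proof}

\section{Likelihood ratio and asymptotics of the MLE}\label{sec:mle}

Fix a compact interval $\K_1\subset\Theta$ containing $\K$ in its interior. We work under
$\bP_{\vt_0}$ with $\vt_0\in\K$. No constant below depends on $\vt_0$, and $\vt_0$ may vary with
$T$. This gives the uniformity in Theorem~\ref{thm:main}.

\subsection{Mean and fluctuations of the log-likelihood}

Put $\bar Q(A)=Q(A)-\E_{\vt_0}Q(A)$. By \eqref{eq:loglik},
\[
  \ell(\vt)=m(\vt)+\tfrac12\bar Q(D_\vt),\qquad
  m(\vt)=\tfrac12\tr(C_{\vt_0}D_\vt)-\tfrac12\log\det C_\vt .
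\]

\begin{lemma}\label{lem:lik}
There are constants $c_0,c_1>0$ and random variables $\eta_T\ge0$, with
$\|\eta_T\|_{L^p}=O(T^{-1/2})$ for every $p<\infty$, such that
\begin{align}
  T^{-1}\big(\ell(\vt)-\ell(\vt_0)\big)&\le-c_0\,\rho(\alpha,\alpha_0)+\eta_T
  &&\text{for all }\vt>0,\label{eq:global}\\
  \big|T^{-1}\ell''(\vt)+\cI(\vt_0)\big|&\le c_1|\vt-\vt_0|+\eta_T
  &&\text{for all }\vt\in\K_1.\label{eq:local}
\end{align}
Moreover, $\Delta_T:=T^{-1/2}\ell'(\vt_0)$ is bounded in $L^p$ for every $p<\infty$, and
$\Delta_T/\sqrt{\cI(\vt_0)}\Rightarrow\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
We begin with the mean. Let $x_k$ be the eigenvalues of
\[
  C_{\vt_0}^{1/2}C_\vt^{-1}C_{\vt_0}^{1/2}=I+C_{\vt_0}^{1/2}(D_{\vt_0}-D_\vt)C_{\vt_0}^{1/2}.
\]
They lie in $(0,L]$, where $1\le L:=\|C_{\vt_0}\|=O(1)$. On this interval
$x-1-\log x\ge(x-1)^2/(2L^2)$. Since $C_{\vt_0}\ge I$,
\begin{equation}\label{eq:KL}
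  m(\vt_0)-m(\vt)=\frac12\sum_k(x_k-1-\log x_k)\ge\frac{\|D_\vt-D_{\vt_0}\|_2^2}{4L^2}
  \ge c_0T\rho(\alpha,\alpha_0)-O(1),
\end{equation}
uniformly in $\vt>0$, by \eqref{eq:sep}. Next, $(\log\det C_\vt)'=\tr(C_\vt D_\vt')$, so
\[
  m'(\vt)=\tfrac12\tr\big[(C_{\vt_0}-C_\vt)D_\vt'\big].
\]
Thus $m'(\vt_0)=0$, and $m''(\vt_0)=-T\cI(\vt_0)+O(1)$ by \eqref{eq:info}. Also $m'''=O(T)$ on
$\K_1$ by Lemma~\ref{lem:deriv}(a). Together with \eqref{eq:KL}, this shows that
\eqref{eq:global} and \eqref{eq:local} hold for $m$ in place of $\ell$, with $c_2/T$ in place of
$\eta_T$, for some constant $c_2$.

To include the random part of $\ell$, set
\[
  \eta_T=\frac1T\Big(c_2+\int_0^\infty|\bar Q(D_\vt')|\,\dd\vt+|\bar Q(D_{\vt_0}'')|
  +\int_{\K_1}|\bar Q(D_\vt''')|\,\dd\vt\Big).
\]
Then \eqref{eq:global} and \eqref{eq:local} follow from the fundamental theorem of calculus.
Minkowski's inequality, \eqref{eq:moments} and Lemma~\ref{lem:deriv} give
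$\|\eta_T\|_{L^p}=O(T^{-1/2})$.

Finally, $\Delta_T=\bar Q(D_{\vt_0}')/(2\sqrt T)$ is bounded in $L^p$ for the same reason. By
\eqref{eq:chi},
\[
  \Delta_T=\frac1{2\sqrt T}\sum_kd_k(\xi_k^2-1),
\]
where the $d_k$ are the eigenvalues of $C_{\vt_0}^{-1/2}C_{\vt_0}'C_{\vt_0}^{-1/2}$. Its variance
is $\sum_kd_k^2/(2T)=\cI(\vt_0)+O(1/T)$ by \eqref{eq:info}. Since $\sup_k|d_k|=O(1)$, we have
$T^{-3/2}\sum_k|d_k|^3=O(T^{-1/2})$, and Lyapunov's central limit theorem applies.
\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\varepsilon$ so small that $[\vt_0-\varepsilon,\vt_0+\varepsilon]\subset\K_1$ and
$c_1\varepsilon\le\cI(\vt_0)/4$ for all $\vt_0\in\K$. By \eqref{eq:rho}, the function
$(\vt,\vt_0)\mapsto\rho(\alpha,\alpha_0)$ extends continuously to the compact set
$[0,\infty]\times\K$, and it vanishes only for $\vt=\vt_0$. It is therefore bounded away from
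zero when $|\vt-\vt_0|\ge\varepsilon$. By Lemma~\ref{lem:lik}, there is a constant $\delta>0$
such that, on the event $\Omega_T=\{\eta_T\le\delta\}$,
\[
  \ell(\vt)<\ell(\vt_0)\ \text{ if }\vt>0,\ |\vt-\vt_0|\ge\varepsilon,\qquad
  \ell''(\vt)\le-\tfrac12T\cI(\vt_0)\ \text{ if }|\vt-\vt_0|\le\varepsilon .
\]
On this event $\ell$ has a unique maximiser in $\Theta$, and it lies in
$(\vt_0-\varepsilon,\vt_0+\varepsilon)$. By Markov's inequality,
$\bP_{\vt_0}(\Omega_T^c)=O(T^{-p})$ for every $p$. This proves (i).

On $\Omega_T$ we have $\ell'(\hat\vt_T)=0$. Hence, for some $\tilde\vt$ between $\vt_0$ and
$\hat\vt_T$,
\[
  \sqrt T(\hat\vt_T-\vt_0)=\frac{\Delta_T}{-T^{-1}\ell''(\tilde\vt)} .
\]
By (i) and \eqref{eq:local}, the denominator is $\cI(\vt_0)+o_P(1)$. This proves (ii). Part (iii)
is Taylor's formula combined with \eqref{eq:local}.

For (iv), note that $\sqrt T|\hat\vt_T-\vt_0|\le2|\Delta_T|/\cI(\vt_0)$ on $\Omega_T$. If
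$\Theta$ is bounded, the left-hand side is $O(\sqrt T)$ on $\Omega_T^c$, whose probability decays
faster than any power of $T$. So $\sqrt T(\hat\vt_T-\vt_0)$ is bounded in $L^p$ for every
$p<\infty$, and (ii) implies the convergence of all moments.
\end{proof}

The following observation is not needed for the theorem. It explains the hypothesis in (iv).

\begin{remark}\label{rem:moments}
Let $\Theta=(0,\infty)$, and let $\hat\vt_T$ be a point of $[0,\infty]$ at which the supremum of
$\ell$ is attained or approached. Then there is $k=k(H,\mu)$ such that
$\E_{\vt_0}\hat\vt_T^{\,k}=\infty$ for every $T$.

To see this, work under $\bP$ and put $Z_\vt=Q(D_\vt)-\tr D_\vt$ for $\vt\ge0$. Then
$2\ell(\vt)<Z_\vt$, because $\log(1-x)<-x$ on $(0,1)$. The variable $Z_\vt/\|D_\vt\|_2$ has mean
zero, variance two and a bounded fourth moment. By the Paley--Zygmund inequality, it is less than
$-q$ with probability at least $2q$, for an absolute constant $q>0$.

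If $0\le a<b$ and $\log\frac{1+b}{1+a}\le h$, then \eqref{eq:Dprime} and Gronwall's lemma give
\[
  \E\sup_{a\le\vt\le b}|Z_\vt-Z_a|\le\sqrt2\,(e^{ch}-1)\|D_a\|_2 .
\]
For a small $h=h(H,\mu)$, the event $\{Z\le0\text{ on }[a,b]\}$ thus has probability at least
$q$. It is a countable intersection of symmetric convex conditions, each involving finitely many
Gaussian variables. The Gaussian correlation inequality \cite{Royen2014} states that a centred
Gaussian measure of an intersection of symmetric convex sets is at least the product of their
measures. Covering $[0,M]$ by such intervals, we obtain
\[
  \bP\big(\ell<0\text{ on }[0,M]\big)\ge q\,(1+M)^{-k},\qquad k=h^{-1}\log(1/q).
\]
Finally, $\ell(\vt)\ge-\frac12\mu^2\|R_\vt\|_2^2$ by \eqref{eq:loglik}. This lower bound tends to
zero as $\vt\to\infty$, so $\hat\vt_T>M$ on the last event. At $\vt=\vt_0$ the same bound shows
that $\bP_{\vt_0}\ge c_T\bP$ for some $c_T>0$. Hence
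$\bP_{\vt_0}(\hat\vt_T>M)\ge c_Tq\,(1+M)^{-k}$ for all $M>0$, and the claim follows.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BK2010}
A.~Brouste and M.~Kleptsyna.
\newblock Asymptotic properties of MLE for partially observed fractional diffusion system.
\newblock {\em Statistical Inference for Stochastic Processes}, 13(1):1--13, 2010.

\bibitem{Cai2025}
C.~Cai.
\newblock Drift estimation for a partially observed mixed fractional Ornstein--Uhlenbeck process.
\newblock arXiv:2512.15362, 2025.

\bibitem{Cheridito2001}
P.~Cheridito.
\newblock Mixed fractional Brownian motion.
\newblock {\em Bernoulli}, 7(6):913--934, 2001.

\bibitem{CK2018}
P.~Chigansky and M.~Kleptsyna.
\newblock Exact asymptotics in eigenproblems for fractional Brownian covariance operators.
\newblock {\em Stochastic Processes and their Applications}, 128(6):2007--2059, 2018.

\bibitem{CK2019}
P.~Chigansky and M.~Kleptsyna.
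\newblock Statistical analysis of the mixed fractional Ornstein--Uhlenbeck process.
\newblock {\em Theory of Probability and Its Applications}, 63(3), 2019.

\bibitem{Dahlhaus1989}
R.~Dahlhaus.
\newblock Efficient parameter estimation for self-similar processes.
\newblock {\em The Annals of Statistics}, 17(4):1749--1766, 1989.

\bibitem{GG2026}
S.~Gaudlitz and H.~M.~G\"okalp.
\newblock Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process.
\newblock arXiv:2606.30443, 2026.

\bibitem{GK1970}
I.~C.~Gohberg and M.~G.~Krein.
\newblock {\em Theory and Applications of Volterra Operators in Hilbert Space}.
\newblock American Mathematical Society, 1970.

\bibitem{IK1981}
I.~A.~Ibragimov and R.~Z.~Khasminskii.
\newblock {\em Statistical Estimation: Asymptotic Theory}.
\newblock Springer, 1981.

\bibitem{KLB2002}
M.~Kleptsyna and A.~Le~Breton.
\newblock Statistical analysis of the fractional Ornstein--Uhlenbeck type process.
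\newblock {\em Statistical Inference for Stochastic Processes}, 5(3):229--248, 2002.

\bibitem{Kutoyants2004}
Yu.~A.~Kutoyants.
\newblock {\em Statistical Inference for Ergodic Diffusion Processes}.
\newblock Springer, 2004.

\bibitem{PT2000}
V.~Pipiras and M.~S.~Taqqu.
\newblock Integration questions related to fractional Brownian motion.
\newblock {\em Probability Theory and Related Fields}, 118(2):251--291, 2000.

\bibitem{Royen2014}
T.~Royen.
\newblock A simple proof of the Gaussian correlation conjecture extended to some multivariate
gamma distributions.
\newblock {\em Far East Journal of Theoretical Statistics}, 48(2):139--145, 2014.

\bibitem{Sakhnovich1980}
L.~A.~Sakhnovich.
\newblock Equations with a difference kernel on a finite interval.
\newblock {\em Russian Mathematical Surveys}, 35(4):81--152, 1980.

\bibitem{Tyrtyshnikov1996}
E.~E.~Tyrtyshnikov.
\newblock A unifying approach to some old and new theorems on distribution and clustering.
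\newblock {\em Linear Algebra and its Applications}, 232:1--43, 1996.

\bibitem{Lasso2026}
Concentration inequalities and Lasso estimation for high-dimensional fractional
Ornstein--Uhlenbeck processes.
\newblock Preprint, arXiv:2612.28214, 2026.

\end{thebibliography}
\end{document}
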